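# Memoryless Global Consensus of Asymptotically Null-Controllable Linear Agents on Directed Graphs of Bounded Size under Input Constraints and Uncertainties

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that identical linear agents with saturated and uncertain actuators can reach global consensus on directed graphs under a memoryless protocol. The agents must be stabilizable and have no eigenvalue in the open right half plane, and both conditions are necessary. Each actuator may be a different unknown time-varying nonlinearity, provided that for small commands it lies in a known sector $[\delta_1,\delta_2]$ with $\delta_1>0$. The ratio $\delta_2/\delta_1$ is arbitrary. Given an upper bound on the number of agents and two-sided bounds on the edge weights, we construct one bounded Lipschitz function of the aggregated relative state that works on every fixed graph with a spanning tree within those bounds. Convergence is exponential, uniformly on bounded sets of initial disagreements, and small persistent disturbances cause proportionally small asymptotic errors. Finally, examples show why the protocol is nonlinear and why a size bound appears.

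## 1 Introduction

In the consensus problem for multi-agent systems (MASs), each agent measures its state relative to a few neighbors and uses this measurement to approach a common trajectory. Real actuators have a limited range, and their gains are not known exactly. For a single linear system, the effect of the limited range is understood. Sussmann, Sontag and Yang [2], extending work of Teel [3], proved that a bounded, globally stabilizing state feedback exists exactly when the system is asymptotically null-controllable with bounded controls. This means that it is stabilizable and has no eigenvalue with positive real part. The feedback must in general be nonlinear [4,5].

The known network results are more restricted. Low-gain protocols give semi-global consensus [6]. Saturated linear protocols give global consensus for neutrally stable agents and double integrators on undirected or detailed balanced graphs [7,8]. General agents have been treated globally by relaying information over several hops [9], or by dynamic protocols that exchange controller variables [10]. In these works the actuator is a known saturation. Unknown nonlinearities on directed graphs have been handled for first- and second-order agents [11,12].

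Nguyen, Narikiyo and Kawanishi [1] posed the problem for general leaderless linear agents with unknown sector-bounded actuators. They viewed the MAS as a network of Lur'e systems and obtained sufficient linear matrix inequality (LMI) conditions for undirected graphs and directed cycles. More general directed graphs were left open, and a recent study of uncertain input nonlinearities [13] also assumes an undirected graph. Furthermore, saturation enters [1] as the sector $[0,1]$. This sector contains the zero function, so the exponential decay certified there is possible only for agents that are already stable.

This paper solves the design problem of [1] for actuators whose gain is bounded away from zero for small commands. It makes three contributions.

First, we construct a bounded memoryless protocol for every asymptotically null-controllable agent. It gives global consensus on every fixed directed graph that has a spanning tree and obeys given size and weight bounds. All agents apply the same function to their aggregated relative state, without controller states, clocks or messages. We know of no earlier result of this generality for memoryless protocols, even with exactly known actuators.

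Second, the same protocol tolerates heterogeneous time-varying actuator gains in any prescribed compact interval of positive numbers.

Third, the proof supplies two estimates for directed Laplacians with unknown node gains (Lemmas 1 and 3). They replace the quadratic Lyapunov function of [1].

The notation is as follows. The Euclidean norm is $|\cdot|$, except that $|z|=\max_i|z_i|$ for a vector stacked over agents. For a signal $e$,
$$\|e\|_a=\limsup_{t\to\infty}|e(t)|,\qquad \|e\|_\lambda=\sup_{t\ge0}\exp(\lambda t)|e(t)| .$$
We write $\operatorname{sat}(s)=s/\max(1,|s|)$, and $\mathrm j$ is the imaginary unit. "Eventually" means for all sufficiently large $t$. Differential inequalities hold almost everywhere. The positive constants $c$ and $C$ may change from line to line.

## 2 Problem Setting

### 2.1 Graph Theory

A directed graph on $N$ agents has weights $a_{ij}\ge0$ with $a_{ii}=0$, where $a_{ij}>0$ means that agent $i$ measures its state relative to agent $j$. Its adjacency matrix is $\mathcal A=[a_{ij}]$, and its Laplacian is given by $(\mathcal Lx)_i=\sum_ja_{ij}(x_i-x_j)$.

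The graph has a spanning tree if information from some agent reaches all others along directed paths. In that case $\ker\mathcal L$ consists of the constant vectors, and exactly one strongly connected component, the root component, receives no outside information. A strongly connected graph has a unique positive vector $p$ with $p^T\mathcal L=0$ and $\sum_ip_i=1$.

### 2.2 Problem Description

The agents and their measurements are
$$\dot x_i=Ax_i+Bu_i+q_i,\qquad z_i=\sum_ja_{ij}(x_i-x_j),\qquad i=1,\dots,N, \tag{1}$$
where $x_i\in\mathbb R^n$, $u_i\in\mathbb R^m$, and $q_i$ is a measurable, locally bounded disturbance. We use three assumptions.

- **A1:** $(A,B)$ is stabilizable.
- **A2:** $A$ has no eigenvalue with positive real part.
- **A3:** The graph is fixed and has a spanning tree, $2\le N\le\bar N$, and its nonzero weights lie in $[\underline a,\bar a]$, where $\underline a>0$.

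The protocol is a single map $\mathcal K:\mathbb R^n\to[-\bar u,\bar u]^m$, applied through unknown actuators:
$$u_{i,k}=f_{i,k}\big(t,\mathcal K_k(z_i)\big),\qquad k=1,\dots,m. \tag{2}$$

- **Input constraint and uncertainty:** Each $f_{i,k}(t,s)$ is measurable in $t$ and continuous in $s$. For known constants $0<\delta_1\le\delta_2$,
$$\big(f_{i,k}(t,s)-\delta_1s\big)\big(f_{i,k}(t,s)-\delta_2s\big)\le0\quad\text{whenever }|s|\le\bar u. \tag{3}$$

Nothing is assumed for $|s|>\bar u$. Thus (3) covers unequal and asymmetric saturations combined with time-varying gains. Solutions exist for all $t\ge0$ because the inputs are bounded. They need not be unique, and our statements apply to all of them.

**Definition 1.** Let $\operatorname{dis}(x)=\max_{i,j}|x_i-x_j|$. The MAS reaches global consensus if, for $q=0$, every solution satisfies $\operatorname{dis}(x(t))\to0$.

- **Design problem:** Using only $A,B,\bar N,\underline a,\bar a,\delta_1,\delta_2,\bar u$, find $\mathcal K$ that gives global consensus for all graphs satisfying A3 and all actuators satisfying (3).

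## 3 Robust Consensus Analysis and Design under Input Constraints and Uncertainties

**Theorem 1.** *Assume A1 and A2, and let $\bar N\ge2$, $0<\underline a\le\bar a$, $0<\delta_1\le\delta_2$ and $\bar u>0$ be given. There are an odd, globally Lipschitz map $\mathcal K:\mathbb R^n\to[-\bar u,\bar u]^m$, constants $\lambda,\bar q,C>0$, and a nondecreasing function $M$ with the following properties. For every graph satisfying A3, all actuators satisfying (3), and every solution of (1)–(2):*

*(i) if $q=0$, then for all $t\ge0$,*
$$\operatorname{dis}(x(t))\le M\big(\operatorname{dis}(x(0))\big)\exp(-\lambda t)\operatorname{dis}(x(0));$$

*(ii) if $\|q\|_a\le\bar q$, then $\|\operatorname{dis}(x)\|_a\le C\|q\|_a$.*

*Conversely, global consensus of two or more agents with uniformly bounded inputs requires A1 and A2. If $A$ is not Hurwitz, global consensus under (2)–(3) with $\mathcal K(0)=0$ also requires a spanning tree.*

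After a reduction in Section 3.1, the protocol is built from three loops. The first makes one mode of the agents small (Section 3.2). A bounded input then has high gain on that mode. The second loop uses this gain to hide the graph and the actuators from the other modes (Section 3.3). The third stabilizes the averaged network that remains (Section 3.4).

### 3.1 Reduction to One Input and a Strongly Connected Graph

Call a graph *basic* if it is strongly connected, has between $2$ and $2\bar N$ vertices, and has its nonzero weights in $[\underline a/2,\bar N\bar a]$. For such a graph put
$$\gamma_{ij}=p_ia_{ij},\qquad \langle y,u\rangle=\sum_ip_iy_iu_i .$$
Basic graphs form a compact family. Hence there are $p_*,\gamma_*>0$ such that $p_i\ge p_*$ and every nonzero $\gamma_{ij}$ is at least $\gamma_*$. All constants below are uniform over this family.

The relation $p^T\mathcal L=0$ says that $\sum_j\gamma_{ij}=\sum_j\gamma_{ji}$ for every $i$. Therefore
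$$\langle y,\mathcal Lu\rangle=\sum_{i,j}\gamma_{ij}u_j(y_j-y_i). \tag{4}$$

A family of systems with state $z$ and input $e$ has *property (R)* if there are $e_0,\lambda_0,C>0$ such that every solution satisfies:

- **(R1)** If $\|e\|_a\le e_0$, then $\|z\|_a\le C\|e\|_a$.
- **(R2)** If $|z(0)|+\|e\|_0\le e_0$, then $\|z\|_\lambda\le C(|z(0)|+\|e\|_\lambda)$ for $0\le\lambda\le\lambda_0$.

By successive substitution, (R) passes to any finite cascade in which the input of each block is bounded by a constant times the sum of the norms of the external input and the preceding states.

**Proposition 1.** *Let the single-input pair $(A,b)$ satisfy A1 and A2. There is an odd, globally Lipschitz $\mathcal K:\mathbb R^n\to[-2,2]$ such that the systems*
$$\dot z_i=Az_i+b(\mathcal Lu)_i+e_i,\qquad u_i=d_i(t)\mathcal K(z_i),\qquad \sum_ip_iz_i=0, \tag{5}$$
*taken over all basic graphs and all measurable $d_i(t)\in[\delta_1,\delta_2]$, have property (R).*

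**Proof of Theorem 1, given Proposition 1.** Replacing $\mathcal K(z)$ by $(\bar u/2)\mathcal K(2z/\bar u)$ preserves (R) and gives the bound $\bar u$. Along any solution, (3) gives $u_{i,k}=d_{i,k}(t)\mathcal K_k(z_i)$ with measurable $d_{i,k}(t)\in[\delta_1,\delta_2]$. It suffices to treat such gains.

*Several inputs.* Let $\mathcal X_k$ be the controllable subspace generated by the first $k$ columns of $B$. In a basis adapted to $\mathcal X_1\subseteq\dots\subseteq\mathcal X_m\subseteq\mathbb R^n$, the undisturbed agent has the form
$$\dot x^k=A_kx^k+b_ku_k+\big(\text{linear terms in }x^l,u_l\text{ with }l>k\big),\qquad \dot x^{m+1}=A_{m+1}x^{m+1}.$$
Each $(A_k,b_k)$ is controllable and satisfies A2, and $A_{m+1}$ is Hurwitz. Let $\mathcal K_k$ be the function of $z^k$ given by Proposition 1, with $\mathcal K_k=0$ if block $k$ is empty. On a basic graph the closed loop is a cascade of the kind described above, so it has property (R).

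*General graphs.* The root component is either a basic graph, on which $\sum_i p_iz_i=0$, or a single agent with $z_i=0$. For any other strongly connected component $\mathcal C$, put $g_i=\sum_{j\notin\mathcal C}a_{ij}$. For $i\in\mathcal C$,
$$\dot z_i=Az_i+B\Big(\sum_{j\in\mathcal C}a_{ij}(u_i-u_j)+g_iu_i\Big)+e_i ,$$
where $e_i$ is linearly bounded by $q$ and by the $z_j$ of upstream components.

We now use a doubling like that used for signed graphs [18]. Take a second copy of $\mathcal C$, and join each $i$ to its copy $i'$ in both directions with weight $g_i/2$. Some $g_i$ is positive, so the resulting graph is basic. Set $z_{i'}=-z_i$, $e_{i'}=-e_i$ and $d_{i',k}=d_{i,k}$. Since $\mathcal K$ is odd, this defines a solution on the doubled graph. Its weighted mean is zero, because $p_{i'}=p_i$ by symmetry.

Thus each component has property (R), and so does their cascade. Since $|z|$ and $\operatorname{dis}(x)$ are uniformly comparable under A3, statement (ii) follows.

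*Uniformity.* Let $q=0$. We claim that all solutions with $|z(0)|\le R$ reach $|z|\le e_0$ within a common time. Otherwise, take solutions that stay outside this ball for longer and longer times. Along a subsequence the graphs converge, the gains converge weak-*, and the solutions converge locally uniformly. The limit is an admissible solution with $|z|\ge e_0$ for all time, contrary to (R1). Before the entrance time, $|z(t)|\le\exp(Ct)|z(0)|$. After it, (R2) applies. This proves (i).

*Necessity.* The difference $x_1-x_2$ obeys the agent equation with a bounded input. An uncontrollable mode with nonnegative real part does not decay. Any mode with positive real part diverges if it is initially large. Hence A1 and A2 are necessary. Without a spanning tree, two components receive no outside information. One can stay at $0$ while the other follows a nondecaying solution of $\dot x=Ax$. ∎

The rest of this section proves Proposition 1. We write $D=\operatorname{diag}(d_i)$.

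We will repeatedly use *modal coordinates*. Suppose $(A,b)$ is stabilizable and $\mathrm j\omega$, with $\omega\ge0$, is an eigenvalue of $A$. There is a left eigenvector $v$ with $v^Tb=1$, which we take real if $\omega=0$. Write $v^Tz=\eta+\mathrm j\xi$. Along $\dot z=Az+bu$,
$$\dot\xi=\omega\eta,\qquad \dot\eta=-\omega\xi+u, \tag{6}$$
and $\xi=0$ if $\omega=0$. Put
$$r=\sqrt{\xi^2+\eta^2},\qquad \sigma=\eta+\xi/2 .$$

### 3.2 Making One Mode Small

For $0<\alpha<1$, define
$$\Phi(y)=y\Big(\frac{\alpha}{1+\alpha-|y|}\Big)^6,\qquad -1\le y\le1 .$$
This function is odd and Lipschitz, with $|\Phi(y)|\le|y|$ and $\Phi(1)=1$. It acts on vectors entrywise. The next lemma shows that it makes the Laplacian dissipative up to a very small error, whatever the gains are.

**Lemma 1.** *For every $C_0>0$ there is $C_1$, independent of $\alpha$, such that*
$$\langle y,\mathcal LD\Phi(y)\rangle\ge C_0\,\alpha|\Phi(y)|-C_1\alpha^6$$
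*for all $y\in[-1,1]^N$ with $\min_iy_i\le\frac12$ and $\max_iy_i\ge-\frac12$.*

**Proof.** Let $j_0$ maximize $|y_j|$. By symmetry, assume $y_{j_0}\ge0$. Put $\tau=1+\alpha-y_{j_0}$ and $E=\alpha^6\tau^{-5}$. Since $\tau\ge\alpha$, we have $\alpha|\Phi(y)|\le E$. In (4), with $u=D\Phi(y)$, every term satisfies
$$u_j(y_j-y_i)\ge-|u_j|(1-|y_j|)\ge-\delta_2E. \tag{7}$$

By strong connectivity there is a simple path $j_0,\dots,j_k$, with $\gamma_{j_{l+1}j_l}>0$, on which $j_k$ is the first vertex with $y\le\frac12$. Put $t_l=(1+\alpha-y_{j_l})/\tau$. Then $t_0=1$ and $t_k\ge1/(2\tau)$. Fix a large number $R$.

Suppose that $t_{l+1}-t_l\ge Rt_l^6$ for some $l<k$. The corresponding term of (4) is at least
$$\gamma_*\delta_1\cdot\tfrac12\alpha^6(\tau t_l)^{-6}\cdot\tau(t_{l+1}-t_l)\ge\tfrac12\gamma_*\delta_1RE .$$
By (7), the whole sum is at least $C_0E$ if $R$ is large enough. This choice of $R$ does not depend on $\alpha$.

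Otherwise, $t_{l+1}\le t_l+Rt_l^6$ for all $l<k$. Then $t_k$, and hence $1/\tau$, is bounded in terms of $R$ and $\bar N$. So $E\le C\alpha^6$, and the claim follows from (7). ∎

We now define the first loop. Let $\alpha\le1/10$, $\rho=\alpha^3$ and $0<h\le\alpha^7$. Take continuous cutoffs, linear between the stated ranges:

- $\chi(\xi)=1$ for $|\xi|\le\rho$, and $\chi(\xi)=0$ for $|\xi|\ge9\rho/8$;
- $\psi(r)=1$ for $r\le\alpha^2$, and $\psi(r)=0$ for $r\ge2\alpha^2$.

Put $\beta=\chi\psi$ if $\omega>0$, and $\beta=1$ if $\omega=0$. Define
$$Y=\operatorname{sat}(\sigma/h),\qquad y=(1-\beta)\frac\eta r+\beta Y,\qquad \mathcal K_0=-\Phi(y). \tag{8}$$
Since $\beta=1$ for $r\le\rho$, the map $\mathcal K_0$ is well defined, odd and globally Lipschitz. On an oscillator of large amplitude, it acts mainly in short pulses near $\xi=0$.

**Lemma 2.** *For each $\omega\ge0$ there are $\alpha$ and $C$ such that the following holds for every $h\in(0,\alpha^7]$. Suppose that*
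$$\dot\xi_i=\omega\eta_i+e_i',\qquad \dot\eta_i=-\omega\xi_i-(\mathcal LD\Phi(y))_i+e_i'',\qquad \sum_ip_i\sigma_i=0,$$
*where $|e'|\le h$ and $|e''|\le\alpha^6$, and where $\xi=e'=0$ if $\omega=0$. Then eventually $r_i\le Ch$ and $y_i=Y_i$ for all $i$.*

**Proof.** Constants in this proof are independent of $\alpha$ and $h$, and $\alpha$ is taken sufficiently small.

At any time some agent has $\sigma_i\le0$. For that agent $Y_i\le0$ and $\eta_i\le r_i/\sqrt5$, so $y_i\le\frac12$. Likewise, some agent has $y_i\ge-\frac12$. Thus Lemma 1 always applies.

Let $H(\sigma)=\int_0^\sigma\operatorname{sat}(s/h)\,ds$. Then $H\ge0$ and $|\sigma|-h/2\le H\le|\sigma|$. Steps 1–3 concern $\omega>0$ only.

*Step 1: a Lyapunov function.* Define
$$\Delta=H(\sigma)+|\xi|/2-r,\qquad V=r+\beta\Delta+4\rho-4\psi(r)(\rho-|\xi|)_+ .$$
Let $\Delta_0$ be $\Delta$ with $|\sigma|$ in place of $H(\sigma)$. Since
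$$|\sigma|+|\xi|/2=\max(|\eta|,|\eta+\xi|)\ge r/3,$$
we have $|\Delta_0|\le|\xi|$. Hence $|\Delta|\le2\rho$ on the support of $\chi$. It follows that $V$ is Lipschitz with an absolute constant, and that
$$V(0)=0,\qquad V\ge\max(0,\,r/3-h),\qquad |\partial_\eta V-y|\le6\alpha. \tag{9}$$
The error in the last estimate comes only from $\psi'$, which is at most $\alpha^{-2}$ in size.

We will also use the implication
$$|\xi|\le\alpha r,\quad r\ge2h\quad\Longrightarrow\quad|\Phi(y)|\ge\tfrac12. \tag{10}$$
Indeed, in this case $Y=\operatorname{sgn}\eta$ and $|y|\ge1-\alpha^2$, so $|\Phi(y)|\ge(1-\alpha^2)(1+\alpha)^{-6}$.

*Step 2: the free rotation.* Write $\mathcal R=\eta\partial_\xi-\xi\partial_\eta$. We claim that
$$\mathcal RV\le24\alpha^2|\Phi(y)|+8\alpha^6. \tag{11}$$
By symmetry, assume $\xi>0$. Then
$$\mathcal RV=\psi\big[\chi\,\mathcal R\Delta+\chi'\eta\Delta+4\eta\,\mathbf 1_{\{\xi<\rho\}}\big],\qquad \mathcal R\Delta=Y(\eta/2-\xi)+\eta/2 .$$
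So $\mathcal RV=0$ unless $r\le2\alpha^2$ and $\xi\le9\rho/8$. Three cases remain.

(a) Let $\xi<\rho$ and $|\sigma|\le h$. Substituting $\eta=\sigma-\xi/2$ bounds the bracket by $-\xi+5h$.

(b) Let $\xi<\rho$ and $|\sigma|>h$. The bracket is at most $6r\le12\alpha^2$. If $r\le\alpha^2$, then $|\Phi(y)|=1$. If $r>\alpha^2$, then (10) gives $|\Phi(y)|\ge\frac12$.

(c) Let $\rho<\xi<9\rho/8$, so that $\chi'=-8/\rho$. Replacing $\Delta$ by $\Delta_0$ in the term $\chi'\eta\Delta$ costs at most $8h/\alpha\le8\alpha^6$. It therefore suffices to prove
$$\max(0,\mathcal R\Delta)\le8\,\eta\Delta_0/\xi. \tag{12}$$
Put $\tau=\eta/\xi$.

- If $\tau\ge-2/5$, then $Y=1$ and $\mathcal R\Delta=\xi(\tau-1)$. Also $\Delta_0=\xi(1+\tau-\sqrt{1+\tau^2})$. This has the sign of $\tau$ and exceeds $\xi/2$ when $\tau\ge1$.
- If $-1/2\le\tau\le-2/5$, then $\mathcal R\Delta\le\xi$ and $\Delta_0\le\tau\xi$. Hence $\tau\Delta_0\ge4\xi/25$.
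- If $\tau\le-1/2$, then $\mathcal R\Delta\le\xi$ and $\tau\Delta_0=\xi|\tau|/(\sqrt{1+\tau^2}+|\tau|)\ge\xi/(1+\sqrt5)$.

In each range (12) holds, which proves (11).

These derivative estimates were computed off finitely many curves. They are affine inequalities in $\nabla V$ with continuous coefficients, so they also hold for every Clarke generalized gradient of $V$. They may therefore be used along any solution.

*Step 3: entering the disc $r\le\rho$.* Put $U=\sum_ip_iV(\xi_i,\eta_i)$. By (9) and (11),
$$\dot U\le-\langle y,\mathcal LD\Phi(y)\rangle+C\alpha|\Phi(y)|+C\alpha^6 .$$
Lemma 1, with $C_0=C+1$, gives
$$\dot U\le-\alpha|\Phi(y)|+C\alpha^6. \tag{13}$$

Let $T=2\pi/\omega$. Choose $c_0>0$, independent of $\alpha$, so that $\max_ir_i\le c_0\rho$ implies $U\le p_*\rho/6$. We claim that, for a small constant $c_1>0$,
$$\max_ir_i(t)\ge c_0\rho\quad\Longrightarrow\quad\int_t^{t+T}|\Phi(y)|\ge c_1\alpha^4. \tag{14}$$

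Suppose this fails, and let $R=r_i(t)\ge c_0\rho$. On $[t,t+T]$, agent $i$ deviates from its free rotation by at most $C(c_1\alpha^4+\alpha^6)\le\alpha R/4$. The free rotation has $|\xi|\le\alpha R/2$ for a total time of at least $2\alpha/\omega$. At those times the actual state satisfies the hypotheses of (10). The integral is therefore at least $\alpha/\omega$, a contradiction.

By (13) and (14), whenever $U(t)>p_*\rho/6$ we have $U(t+T)\le U(t)-c_1\alpha^5/2$. Moreover, $U$ rises by at most $C\alpha^6$ within any period. Hence eventually $U\le p_*\rho/6+C\alpha^6$. By (9), eventually $r_i\le\rho$, and so $y_i=Y_i$, for all $i$.

*Step 4: reaching size $h$.* Now allow any $\omega\ge0$. For $\omega=0$, the equality $y=Y$ holds by definition. In both cases the drift $\omega(\eta_i/2-\xi_i)$ in $\dot\sigma_i$ is eventually at most $C\alpha^3$ in size. For $U_1=\sum_ip_iH(\sigma_i)$, Lemma 1 gives
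$$\dot U_1\le-\alpha|\Phi(Y)|+C\alpha^3 .$$
If $U_1>h/2$, then some $|\sigma_i|>h$, so $|\Phi(Y)|=1$ and $\dot U_1\le-\alpha/2$. Thus eventually $U_1\le h/2$, which gives $|\sigma_i|\le Ch$. If $\omega>0$, the equation $\dot\xi_i=-\omega\xi_i/2+\omega\sigma_i+e_i'$ then gives $|\xi_i|\le Ch$ eventually. ∎

### 3.3 Hiding the Graph and the Actuator Gains

The second loop makes a scalar variable nearly equal across the agents. Its analysis uses sums over cuts, as does the study of cut-balanced networks [17]. Here we subtract a concave penalty, which opens a gap at the maximizing cut.

**Lemma 3.** *Let $0<\theta\le1$ and $\epsilon,g>0$. Suppose that $s(t)\in\mathbb R^N$ and its mean $\bar s=\sum_ip_is_i$ satisfy*
$$\epsilon\dot s=-\mathcal Lv+e,\qquad |\bar s|\le1,\qquad |e|\le\gamma_*g/4 .$$
*Suppose also that $v_i-v_j\ge g$ whenever*
$$s_i\ge a+p_*\theta\quad\text{and}\quad s_j\le a-p_*\theta\quad\text{for some }a\in[-2,2]. \tag{15}$$
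*Then eventually $|s_i-\bar s|\le\theta$ for all $i$.*

**Proof.** For a set $S$ of agents, write $P=\sum_{i\in S}p_i$ and
$$\Lambda_S=\sum_{i\in S}p_i(s_i-\bar s)-\theta P(1-P),\qquad \Lambda=\max_S\Lambda_S\ge0 .$$
Suppose $\Lambda>0$, and let $S$ be a maximizer. Then $S$ is nonempty and proper. Removing $i\in S$ or adding $j\notin S$ cannot increase $\Lambda_S$. This gives
$$s_i-\bar s\ge\theta(1-2P+p_i),\qquad s_j-\bar s\le\theta(1-2P-p_j).$$
So (15) holds for every $i\in S$ and $j\notin S$, with $a=\bar s+\theta(1-2P)$.

Applying (4) to the indicator of $S$ gives
$$\sum_{i\in S}p_i(\mathcal Lv)_i=\sum_{j\in S,\,i\notin S}\gamma_{ij}v_j-\sum_{j\notin S,\,i\in S}\gamma_{ij}v_j .$$
The two sums have the same total weight, which is at least $\gamma_*$. The right side is therefore at least $\gamma_*g$.

At almost every time, $\dot\Lambda=\dot\Lambda_S$ for every maximizer $S$. Hence $\epsilon\dot\Lambda\le-\gamma_*g+2|e|\le-\gamma_*g/2$ while $\Lambda>0$. So $\Lambda$ reaches zero and stays there. Taking $S$ to be a singleton or its complement gives the conclusion. ∎

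To meet the hypothesis on $v$ despite unknown gains, we use
$$\phi(s)=\operatorname{sat}\Big(\frac{\sinh\mu s}{\sinh3\mu}\Big),\qquad \mu=\frac{2\max(1,|\log\delta_1|,|\log\delta_2|)}{p_*\theta}. \tag{16}$$
The inequality $|\operatorname{arsinh}(dx)-\operatorname{arsinh}x|\le|\log d|$ holds for all real $x$ and all $d>0$. Thus multiplying $\sinh\mu s$ by $d\in[\delta_1,\delta_2]$ amounts to shifting $s$ by at most $p_*\theta/2$. Since $\phi$ is nondecreasing and is unsaturated on $[-3,3]$, condition (15) implies
$$d_i\phi(s_i)-d_j\phi(s_j)\ge\frac{\sinh\mu(a+p_*\theta/2)-\sinh\mu(a-p_*\theta/2)}{\sinh3\mu}\ge g_0, \tag{17}$$
where $g_0=\mu p_*\theta/\sinh3\mu$.

### 3.4 The Averaged Network

The third loop adapts the recursive designs of [2,3]. Its rate bound is in the spirit of [15], and the cubic Lyapunov term comes from [14].

**Lemma 4.** *Let $(A,b)$ satisfy A1 and A2. There is an odd, globally Lipschitz function $\kappa$ with $\sup|\kappa|<1$ such that:*

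*(a) $\kappa(w)=Fw$ near $0$, where $A+bF$ is Hurwitz;*

*(b) $|\frac d{dt}\kappa(w)|\le C(1+|\dot w-Aw|)$ along every absolutely continuous curve;*

*(c) if $\|e\|_a$ is below a fixed positive threshold, every solution of*
$$\dot w_i=Aw_i+b\Big(\kappa(w_i)-\sum_jp_j\kappa(w_j)\Big)+e_i,\qquad \sum_ip_iw_i=0, \tag{18}$$
*satisfies $\|w\|_a\le C\|e\|_a$.*

**Proof.** We use induction on the dimension. If $A$ is Hurwitz or the dimension is zero, take $\kappa=0$.

Otherwise, choose a real invariant subspace, of dimension one or two, belonging to eigenvalues $\pm\mathrm j\omega$. The quotient system has state $w'$ and satisfies A1 and A2. Let $\kappa'$ and $F'$ be given by the induction hypothesis.

With the feedback $F'w'$, the full system has simple eigenvalues $\pm\mathrm j\omega$, and its other eigenvalues are stable. Let $(\xi,\eta)$ be its modal coordinates. Together with $w'$ they form a coordinate system, with $\xi$ omitted if $\omega=0$. Along $\dot w=Aw+bu$,
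$$\dot\xi=\omega\eta,\qquad \dot\eta=-\omega\xi+u-F'w' .$$
Let $\chi_0$ be an even, smooth, compactly supported function with values in $[0,1]$ that equals $1$ near $0$. For small $\ell>0$, define
$$\kappa(w)=\kappa'(w')-\ell\,\chi_0(w')\frac{\eta}{\max(1,r)} .$$
This function is odd and globally Lipschitz, and $\sup|\kappa|<1$.

Near $0$, the closed loop has $\dot\eta=-\omega\xi-\ell\eta$. The modal part is thus stable, and it drives the stable $w'$ system. This proves (a).

For (b), note that $w'$ is bounded on the support of $\chi_0$, and that rotation changes $\eta/\max(1,r)$ at rate at most $\omega$. The claim then follows from the induction hypothesis and the Lipschitz bounds.

For (c), the $w_i'$ satisfy the quotient version of (18), with a disturbance of size $C(\ell+|e|)$. If $\ell$ and $\|e\|_a$ are small, then eventually $\chi_0(w_i')=1$ and $\kappa'(w_i')=F'w_i'$. Fix such an $\ell$. Because $\sum_ip_iF'w_i'=0$, we then have
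$$\dot\xi_i=\omega\eta_i+O(|e|),\qquad \dot\eta_i=-\omega\xi_i+v_i-\sum_jp_jv_j+O(|e|),\qquad v_i=-\frac{\ell\eta_i}{\max(1,r_i)} .$$
Let $\|\cdot\|$ be the norm of $\langle\cdot,\cdot\rangle$, and put $R^2=\|\xi\|^2+\|\eta\|^2$. The vectors $\xi$ and $\eta$ are orthogonal to constants, and $r_i\le R/\sqrt{p_*}$. Hence
$$\frac d{dt}\Big(\frac{R^3}3+\frac{R^2}2\Big)\le-c\|\eta\|^2+CR(1+R)|e|,$$
$$\frac d{dt}\langle\xi,\eta\rangle\le\omega\|\eta\|^2-\omega\|\xi\|^2+\ell\|\xi\|\|\eta\|+CR|e| .$$
For small $c_1>0$, the function $J=R^3/3+R^2/2+c_1\langle\xi,\eta\rangle$ is comparable to $R^2+R^3$ and satisfies
$$\dot J\le-cR^2+CR(1+R)|e| .$$
For small $\|e\|_a$, this gives $\|R\|_a\le C\|e\|_a$, and so eventually all $r_i<1$. From then on (18) reads $\dot w_i=(A+bF)w_i+e_i$, which proves (c). ∎

### 3.5 The Complete Protocol

**Proof of Proposition 1.** If $A$ is Hurwitz, take $\mathcal K=0$. Otherwise, fix modal coordinates (6) and put $w=\Pi z=z-b\sigma$. Since $\sigma(b)=1$, the vector $w$ lies in $\ker\sigma$ and $\Pi b=0$. Thus (5) gives
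$$\dot w_i=\hat Aw_i+\hat b\sigma_i+\Pi e_i,\qquad \hat A=\Pi A|_{\ker\sigma},\quad \hat b=\Pi Ab. \tag{19}$$

The pair $(\hat A,\hat b)$ satisfies A2. Indeed, $\hat A$ agrees with $A$ on the invariant subspace $\{\xi=\eta=0\}$, and for $\omega>0$ its one remaining eigenvalue is $-\omega/2$. It also satisfies A1. If a left eigenvector $v^T$ of $\hat A$ annihilates $\hat b$, then $v^T\Pi$ is a left eigenvector of $A$, with the same eigenvalue, that annihilates $b$.

Apply Lemma 4 to $(\hat A,\hat b)$, and let $\kappa(w)=Fw$ for $|w|\le R_1$. The protocol is
$$\mathcal K(z)=\mathcal K_0(\xi,\eta)-\nu\,\phi(s),\qquad s=\frac\sigma\epsilon-\kappa\Big(\frac w\epsilon\Big). \tag{20}$$
It is odd and globally Lipschitz, and $|\mathcal K|\le2$ for $\nu\le1$. Its parameters are chosen in the following order.

1. Choose $\theta\in(0,1]$ so that, in Lemma 4(c), a disturbance of asymptotic size at most $(|\hat b|+1)\theta$ gives $\|w\|_a<R_1$. This fixes $\phi$ and $g_0$.
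2. Take $\alpha$ from Lemma 2. Choose $\nu\in(0,1]$ so that $|\nu\mathcal LD\phi(s)|\le\alpha^6/2$ always.
3. Choose $h$, then $\epsilon$, then $e_0$, each sufficiently small in terms of the earlier choices, as required below.

*Global phase.* Let $\|e\|_a\le e_0$. The second term of (20) enters only the $\eta$ equation of (6). Lemma 2 therefore applies from some time on. So eventually $r_i\le Ch$ and
$$v_i:=-u_i=d_i\Phi\big(\operatorname{sat}(\sigma_i/h)\big)+\nu d_i\phi(s_i).$$
By (19) and Lemma 4(b),
$$\Big|\epsilon\frac d{dt}\kappa(w_i/\epsilon)\Big|\le C(\epsilon+|\sigma_i|+|e|).$$
Consequently, eventually
$$\epsilon\dot s=-\mathcal Lv+\tilde e,\qquad |\tilde e|\le C(h+\epsilon+e_0)\le\gamma_*\nu g_0/8 .$$
Here $C$ does not depend on $h,\epsilon,e_0$, so the last inequality can be arranged. Also $\bar s=-\sum_jp_j\kappa(w_j/\epsilon)$, so $|\bar s|\le1$.

If (15) holds, then $\sigma_i\ge-3\epsilon$ and $\sigma_j\le3\epsilon$. By (17) and $|\Phi(y)|\le|y|$,
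$$v_i-v_j\ge\nu g_0-6\delta_2\epsilon/h\ge\nu g_0/2$$
for small $\epsilon$. Lemma 3, with $g=\nu g_0/2$, shows that eventually $|s_i-\bar s|\le\theta$.

Now
$$\frac{\sigma_i}\epsilon=\kappa(w_i/\epsilon)-\sum_jp_j\kappa(w_j/\epsilon)+(s_i-\bar s).$$
By (19), $w/\epsilon$ satisfies (18) for $(\hat A,\hat b)$. The disturbance has asymptotic size at most $|\hat b|\theta+Ce_0/\epsilon\le(|\hat b|+1)\theta$. By the choice of $\theta$, the solution eventually remains in
$$\Omega=\{z:\ |w_i|\le\epsilon R_1,\ |s_i|\le2\text{ for all }i\},$$
which is a bounded neighborhood of the origin.

*Local phase.* In $\Omega$, the variable $\zeta_i=\epsilon s_i=\sigma_i-Fw_i$ is linear in $z_i$, so $p^T\zeta=0$. The dynamics are
$$\dot\zeta=-\epsilon^{-1}\mathcal L\tilde D(t)\zeta+O(|\zeta|+|w|+|e|),\qquad \dot w_i=(\hat A+\hat bF)w_i+\hat b\zeta_i+\Pi e_i. \tag{21}$$
The entries $\nu d_i\phi(s_i)/s_i$ of the diagonal matrix $\tilde D$, extended by continuity at $s_i=0$, lie in a compact positive interval independent of $\epsilon$. The remainder includes the Lipschitz term $\mathcal K_0$. It has zero weighted mean, and its constant is also independent of $\epsilon$.

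The system $\dot\zeta=-\mathcal L\tilde D(t)\zeta$ is uniformly exponentially stable on $\{p^T\zeta=0\}$. To see this, write $\zeta=\mathcal Lx$ with $\dot x=-\tilde D(t)\mathcal Lx$, and use the standard contraction argument [16]. The transition matrix of $x$ over a unit interval is stochastic. It dominates $\exp(-C)\exp(c\mathcal A)$ entrywise, and all entries of the latter are bounded below by a positive constant. Hence $\max_ix_i-\min_ix_i$ contracts by a fixed factor over each unit interval.

Choose $\lambda_0>0$ below the decay rate of $\hat A+\hat bF$. For small $\epsilon$ and $0\le\lambda\le\lambda_0$, variation of constants in (21) gives
$$\|\zeta\|_\lambda\le C|\zeta(0)|+C\epsilon\big(\|\zeta\|_\lambda+\|w\|_\lambda+\|e\|_\lambda\big),$$
$$\|w\|_\lambda\le C\big(|w(0)|+\|\zeta\|_\lambda+\|e\|_\lambda\big),$$
with the suprema taken over any interval $[0,t]$ on which $z\in\Omega$. For small $\epsilon$, these combine to
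$$\|z\|_\lambda\le C(|z(0)|+\|e\|_\lambda).$$
The case $\lambda=0$ shows that solutions with small data never leave $\Omega$. This proves (R2).

For a solution that eventually remains in $\Omega$, the same two inequalities hold with $\|\cdot\|_a$ and without the initial terms. All these quantities are finite, so $\|z\|_a\le C\|e\|_a$. Together with the global phase, this proves (R1). ∎

**Remark 1.** For two agents, one edge and ideal actuators, Theorem 1 gives the existence of the bounded stabilizing feedback of [2]. Thus, once size, weight and gain bounds are known, the directed network and the actuator uncertainty impose no further condition on $(A,B)$. In contrast with [1], no balance assumption or LMI feasibility condition is needed.

**Remark 2.** Since $\mathcal K$ is globally Lipschitz, an error in measuring $z_i$ acts as a disturbance $q_i$ of comparable size. Theorem 1(ii) therefore also covers small measurement noise.

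**Remark 3.** Theorem 1 is a solvability result. The constant $C_1$ in Lemma 1 grows very quickly with $\bar N$. The parameters produced by the proof are correspondingly conservative, and we make no claim about transient performance.

## 4 Examples

### 4.1 Room Temperatures with Saturation and Uncertain Gains

The example in [1] has agents with transfer function $a/(s(Ts+1))$. It treats input limits $[-0.2,0.1]$ and gains in $[0.7,1.2]$ in separate experiments. Condition (3), with $\bar u=1/12$, $\delta_1=0.7$ and $\delta_2=1.2$, covers both effects together and lets the gains vary in time.

Let $z^1$ be the aggregated relative temperature and $z^2$ its derivative. Then $\omega=0$, $\sigma=(z^1+Tz^2)/a$ and $\hat A=-1/T$. Hence $\kappa=0$, and (20) is a bounded function of $\sigma$ alone. After rescaling to the level $\bar u$, it works on every graph satisfying A3.

### 4.2 Triple Integrators

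For triple integrators, no saturated linear protocol gives global consensus, even for two agents joined by one edge [4,5]. Write $z=(z^1,z^2,z^3)$ for relative position, velocity and acceleration. Lemma 4 gives
$$\kappa(w^1,w^2)=-\ell_1\operatorname{sat}(w^2)-\ell_2\,\chi_0(w^2)\operatorname{sat}(w^2+\ell_1w^1).$$
The protocol (20) becomes
$$\mathcal K(z)=-\Phi\big(\operatorname{sat}(z^3/h)\big)-\nu\,\phi\big(z^3/\epsilon-\kappa(z^1/\epsilon,z^2/\epsilon)\big).$$
With the parameters of Section 3.5 and the same rescaling, it solves the design problem.

### 4.3 The Role of the Size Bound

Consider double integrators with constant, equal actuator gains on unweighted directed cycles. Suppose that one protocol, differentiable at the origin, gave local exponential consensus for every $N$.

Its linearization has characteristic factors $s^2+\lambda(k_2s+k_1)$, where $\lambda$ ranges over the nonzero Laplacian eigenvalues. The case $N=2$ forces $k_1>0$. For $\lambda=1-\exp(2\pi\mathrm j/N)$ and large $N$, the roots are $\pm\sqrt{-k_1\lambda}+O(|\lambda|)$. Since $\arg\lambda\to-\pi/2$, one root has positive real part, a contradiction.

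This is the scale fragility described in [19]. It shows that the dependence on $\bar N$ in Theorem 1(i) cannot be removed for protocols differentiable at the origin, a class that includes (20).

## 5 Conclusion

Stabilizability and the absence of exponentially unstable modes are necessary and sufficient for bounded, memoryless, global consensus on fixed directed graphs with a spanning tree, given bounds on their size and weights. This remains true when every actuator is a different unknown time-varying nonlinearity with known positive sector bounds near the origin.

Switching graphs, relative output measurements and practical parameter values are not treated here. It also remains open whether a memoryless protocol can dispense with the size bound when exponential convergence is not required.
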